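# The Limit of Learnability of DNF Formulas When Extra Terms Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaipakkamnatt and Raghavan studied the largest number of terms for which DNF formulas over $n$ variables can be learned in polynomial time with hypotheses no larger than the target. We ask how this limit moves when a $k$-term target may be learned with $k^d$ terms. For every constant $d\ge2$, we show unconditionally that the limit in the exact model is $\Theta(\log n)$. Thus $k^2$ terms suffice to learn $O(\log n)$-term formulas, and no larger polynomial goes further. When $d$ grows, the limit is $d\log n$ up to a factor of $O((\log\log n)^2)$. In the PAC model with membership queries, the limit for constant $d\ge 2$ is $(\log n)^{1+o(1)}$, assuming the randomized Exponential Time Hypothesis.

**Keywords:** DNF formulas, exact learning, PAC learning, hypothesis size

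## 1. Introduction

### 1.1. The limiting number of terms

Pillaipakkamnatt and Raghavan (1996) define the learnability of DNF formulas in terms of a polynomial $q$ that bounds the number of terms in a hypothesis. They then set this bound equal to the number of terms in the target, and look for the limiting number $k^*(n)$ of terms beyond which polynomial-time learning fails. They doubt that it can be located precisely.

Every other choice of $q$ has a limit of its own. How does the limit depend on $q$? One might expect it to rise steadily with the degree, or to disappear once the degree is large enough. We show that its order of growth is the same for all polynomials $q(k)\ge k^2$. We also determine, nearly exactly, how many terms a hypothesis needs to get beyond it.

### 1.2. Earlier work

With membership and equivalence queries, $\sqrt{\log n}$-term formulas can be learned in polynomial time with no extra terms (Bshouty, Goldman, Hancock & Matar, 1996). Blum and Rudich (1995) and Kushilevitz (1997), among others, learn $k$-term formulas in time $2^{O(k)}\mathrm{poly}(n)$. As far as we know, the size bounds for the hypotheses of all such algorithms are exponential in $k$. Alman, Nadimpalli, Patel and Servedio (2025) reduce the time to $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$, using threshold functions of that many features as hypotheses.

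On the negative side, Pillaipakkamnatt and Raghavan bound $k^*$ by a power of $\log n$ under a complexity assumption. Hellerstein and Raghavan (2005) show that, with no extra terms and unlimited computation, polynomially many queries suffice for $\log n$ terms but not for $\log^{3+\epsilon}n$ terms. For large $k$ they also rule out hypotheses of $k^{1+\epsilon}$ terms, for some $\epsilon<1$.

Hellerstein, Kletenik, Sellie and Servedio (2012) trade hypothesis size against the number of queries for $\mathrm{poly}(n)$-term targets. Their lower bound does not allow membership queries, and their matching algorithm is not computationally efficient. In the PAC model, Alekhnovich et al. (2008) rule out every polynomial blow-up in the absence of membership queries. Feldman (2006) allows these queries but rules out only a small blow-up.

### 1.3. Our results

We prove the following for $k$-term targets.

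1. Hypotheses of at most $k^2$ terms suffice for deterministic exact learning in time $2^{O(k)}\mathrm{poly}(n)$ (Theorem 1).
2. For $2\le d\le k$, hypotheses of $k^d$ terms suffice for exact learning in expected time $2^{O(k\log^2k/d)}\mathrm{poly}(n,k^d)$ (Theorem 2).
3. For $1\le d\le\sqrt k$, exact learning with $k^d$ terms requires $2^{\Omega(k/d)}$ queries. A slightly weaker bound holds for read-thrice targets (Theorem 3).
4. For constant $d$, PAC learning with membership queries and $k^d$ terms requires time $2^{k^{1-o(1)}}$ under the randomized Exponential Time Hypothesis (Theorem 4).

Items 1 and 3 give the limit $\Theta(\log n)$ for every constant $d\ge2$. Items 2 and 3 show that each further factor of $k$ in the hypothesis size is worth about $\log n$ more terms in the target.

Section 2 fixes notation, and Section 3 develops the matching argument behind both algorithms. Sections 4 to 7 prove the four theorems in order.

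## 2. Definitions and Terminology

### 2.1. Preliminaries

A *term* is a consistent set of literals, and $\mathrm{var}(T)$ is the set of variables of $T$. A $k$-term formula is a disjunction of at most $k$ terms. It is *read-thrice* if no variable occurs more than three times. An *implicant* of $f$ is a term that implies $f$, and it is *prime* if no proper subset is an implicant.

Points are *positive* or *negative* according to the value of the target $f$. For a set $A$ of variables, $x^A$ is $x$ with the bits in $A$ flipped, and $x|_A$ is the term that fixes $A$ to its values in $x$. We write $\Delta(x,y)$ for the set of variables on which $x$ and $y$ differ. For positive $y$, let
$$S(y)=\{i: y^{\{i\}}\text{ is negative}\}.$$
If $y$ satisfies a target term $T$, then $S(y)\subseteq\mathrm{var}(T)$. Logarithms are binary.

### 2.2. Models of learning

A membership query returns $f(x)$. An equivalence query presents a hypothesis $h$ and receives either "Yes" or a point where $h\ne f$. An algorithm *learns exactly with $s$ terms* if it ends by receiving "Yes" and every hypothesis is an $s$-term DNF formula. For randomized algorithms, the size bound must always hold, while time and queries are counted in expectation. The learner is given $n$ and $k$.

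In the *extended PAC model*, the learner has membership queries and labeled examples from an unknown distribution. With probability at least $0.9$, it must output an $s$-term formula of error at most $\epsilon$. An exact learner yields such a learner with the same $s$ and polynomial overhead (Angluin, 1988).

## 3. General Techniques

Fix a $k$-term formula for $f$ whose terms are prime, and fix an integer $\lambda\ge1$.

**Definition 1** An *allocation* of a set $B$ of variables gives some members of $B$ to target terms in which they occur. Each variable goes to at most one term, and each term holds at most $\lambda$ variables. The *rank* $r(B)$ is the largest number of variables that can be allocated.

The rank is monotone in $B$ and at most $\lambda k$. For each $B$, fix a maximum allocation. Call a target term $T_0$ *open for $B$* if there are distinct target terms $T_0,\dots,T_j$, with $j\ge0$, such that $T_j$ holds fewer than $\lambda$ variables and each earlier term holds a variable occurring in the next. The other terms are *closed*. These notions are used only in the analysis.

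**LEMMA 1**

*(a) A closed term holds $\lambda$ variables, none of which occurs in an open term.*

*(b) Every variable of $B$ that occurs in an open term is allocated.*

*(c) If $i\notin B$ occurs in an open term, then $r(B\cup\{i\})>r(B)$.*

**Proof:** A term violating (a) would be open. If $T_0$ is open, passing the variables along its sequence gives an allocation of the same variables in which $T_0$ has room for one more. This proves (b) and (c). ■

For $\lambda=1$, this is the matching argument familiar from minimally unsatisfiable formulas (Aharoni & Linial, 1986). It has the following consequence.

**LEMMA 2** *For each target term $T$ there are sets $J_T\subseteq I_T$, disjoint from $\mathrm{var}(T)$ and with $|I_T|\le k-1$, and a setting $\alpha_T$ of $J_T$, with the following property. If $y$ satisfies $T$ and $\alpha_T$, then every prime implicant satisfied by $y$ has all its variables in $K=\mathrm{var}(T)\cup(I_T\setminus J_T)$.*

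**Proof:** Take $\lambda=1$ and let $B$ be the complement of $\mathrm{var}(T)$. Let $I_T$ be the set of allocated variables. Since $T$ holds none, $|I_T|\le k-1$. Let $J_T$ consist of those held by closed terms, and let $\alpha_T$ set each to falsify its holder. By Lemma 1, open terms have all their variables in $K$.

Let $P$ be a prime implicant satisfied by $y$, and let $P'$ be its part on $K$. Given $z$ satisfying $P'$, let $z'$ agree with $z$ on $K$ and with $y$ elsewhere. Then $z'$ satisfies $P$, and hence some target term. That term is open, because $z'$ satisfies $\alpha_T$, so $z$ satisfies it too. Thus $P'$ is an implicant and $P'=P$. ■

The second algorithm cannot afford to search for a setting like $\alpha_T$. With a larger $\lambda$, a random setting will serve.

**Definition 2** A set $Z$ is *critical* for a positive point $y$ if $y^Z$ is negative and $y^{Z\setminus\{i\}}$ is positive for each $i\in Z$.

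Given a negative point $z$, we can find a critical set $Z(y,z)\subseteq\Delta(y,z)$ with $O(n^2)$ membership queries, by deleting elements for as long as possible.

For each $i$ in a critical set $Z$, choose a *witness* $T_i$, a target term satisfied by $y^{Z\setminus\{i\}}$. It contains the variable $i$ with the value $y_i$. Hence the witnesses are distinct and $|Z|\le k$. Moreover, $y$ falsifies literals of $T_i$ only on variables of $Z\setminus\{i\}$.

Call $y$ *generic for $B$* if, in each closed term, it falsifies the literals of at least two variables held by that term.

**LEMMA 3** *If a positive point $y$ is generic for $B$ and $Z$ is critical for $y$, then every variable of $Z$ occurs in an open term.*

**Proof:** Suppose that exactly $m$ witnesses are closed. Each holds two variables on which $y$ falsifies it, and these $2m$ distinct variables lie in $Z$. They occur in no open term, so their own witnesses are closed. Hence $m\ge2m$, and $m=0$. ■

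Finally we recall the sweeps of Blum and Rudich (1995). To *sweep* a positive point $x$ over a set $H$, go through $H$ in order and flip each variable if the current point stays positive. Let $F(x)$ contain, for each target term falsified by $x$, one variable on which $x$ falsifies it.

**LEMMA 4** *Suppose that $H\cap F(x)=\emptyset$ and the sweep ends at $y$. Every target term $T$ satisfied by $y$ is satisfied by $x$, and $y=x^{H\setminus\mathrm{var}(T)}$.*

**Proof:** The first assertion holds because $F(x)$ is untouched. No variable is flipped twice, so all intermediate points satisfy $T$. Thus every attempted flip outside $\mathrm{var}(T)$ was made, and none inside it. ■

## 4. Exact Learning with $k^2$ Terms

We use two known facts.

- A $k$-term formula has at most $2^k$ prime implicants (Chandra & Markowsky, 1978).
- In time $2^{O(k)}\mathrm{poly}(n)$ one can construct a *universal set* $\mathcal U\subseteq\{0,1\}^n$ that exhibits every pattern on every set of at most $2k$ coordinates (Naor & Naor, 1993).

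We also regard the members of $\mathcal U$ as sets of variables. For a term $C$, let $X(C)$ consist of the members of $\mathcal U$, overwritten on $\mathrm{var}(C)$ to satisfy $C$. That a point is negative is certified by at most $k$ of its bits. So $C$ is an implicant if and only if all of $X(C)$ is positive, which gives the standard implicant test by membership queries.

**THEOREM 1** *A deterministic algorithm learns $k$-term DNF formulas exactly with $k^2$ terms, in time $2^{O(k)}\mathrm{poly}(n)$ and with at most $k+1$ equivalence queries.*

**Proof:** We first extract a target term from a positive point.

**CLAIM 1** *Given a positive point $x$, one can compute with membership queries, in time $2^{O(k)}\mathrm{poly}(n)$, a list of prime implicants that includes a target term satisfied by $x$.*

**Proof:** For each pair $H,A\in\mathcal U$, sweep $x$ over $H$ to get $y$, and put $C=x|_{S(y)\cup A}$. If $C$ is an implicant, delete literals until it is prime and list the result.

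Write $F=F(x)$. Consider the sets $\mathrm{var}(T)\setminus F$ for the target terms $T$ satisfied by $x$. Some set $W$ of at most $k-1$ variables outside $F$ distinguishes all those that are distinct (Bondy, 1972). Choose $H\supseteq W$ disjoint from $F$. By Lemma 4, the terms satisfied by $y$ have the same variables in $H$, and therefore the same variables outside $F$. Let $T$ be one of them.

For $i\in\mathrm{var}(T)\setminus F$, the point $y^{\{i\}}$ falsifies every target term:

- A term falsified by $x$ is still falsified on $F$.
- A term satisfied by $y$ contains $i$.
- Any other term is falsified on a variable flipped by the sweep, and that variable is not $i$.

Hence $\mathrm{var}(T)\setminus S(y)\subseteq F$. Choose $A$ containing $\mathrm{var}(T)\setminus S(y)$ and disjoint from $I_T$. Then $C\supseteq T$, and $C$ has no variable of $I_T$. Apply Lemma 2 to a point satisfying $C$ and $\alpha_T$. Any prime implicant contained in $C$ is contained in $T$, and so equals $T$. □

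The algorithm keeps a pool $\mathcal P$ of prime implicants and the set $X=\bigcup_{P\in\mathcal P}X(P)$. Initially the pool and the hypothesis are empty. On receiving a counterexample, it adds the list of Claim 1 to the pool. It does the same for every new point of $X$, until the pool stops growing. Since $|\mathcal P|\le2^k$, this stays within the time bound.

Let $\sigma(x)$ be the set of pool terms satisfied by $x$. Let $\Sigma$ be the family of inclusion-minimal sets among the $\sigma(x)$, $x\in X$. The next hypothesis $h$ is the disjunction of a greedy hitting set for $\Sigma$.

Suppose that a target term $T$ is in the pool, and let $x$ be any point satisfying $T$. The set $X(T)$ contains a point $y$ that satisfies $\alpha_T$ and agrees with $x$ on $I_T\setminus J_T$. By Lemma 2,
$$\sigma(y)\subseteq\sigma(x),\quad\text{and $\sigma(y)$ is determined by $T$ and at most $k-1$ bits.}\tag{1}$$

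Every point of $X$ satisfies a target term in the pool. Thus $\Sigma$ has a hitting set of size at most $k$, and (1) gives $|\Sigma|\le k2^{k-1}$. Each greedy choice hits at least a $1/k$ fraction of the remaining sets, so $k$ choices at least halve their number. After $k(k-1)$ choices at most $k$ sets remain. Therefore $h$ has at most $k^2$ terms.

By (1), every target term in the pool implies $h$. Also $h$ implies $f$. So each counterexample is positive and satisfies no target term in the pool, and Claim 1 adds a new target term. This can happen at most $k$ times. ■

If $k$ is not given, try $k=1,2,\dots$, abandoning a run that would exceed its time or size bound. The hypotheses then have at most $m^2$ terms, where $m$ is the least number of terms in a formula for $f$.

## 5. Exact Learning with $k^d$ Terms

To learn a target term $T$, we record the set $B$ of variables on which its positive points have been seen to vary. From $B$ we build a formula of $k^{O(b)}$ terms such that any point of $T$ it misses raises $r(B)$ by at least $b$. Only $\lambda k/b$ points of $T$ are therefore needed, and we can afford to guess which counterexamples they are.

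The first step is to find all but $\mathrm{poly}(k)$ literals of $T$. This is a weak form of the "stems" of Alman et al. (2025), and it takes only polynomial time. Put $w=64k^2$ and $L=2kw$. For a positive point $a$, let $U(a)$ be the union of its critical sets. Call $a$ *good* if $|U(a)\setminus S(a)|\le L$.

**LEMMA 5** *Sweep a positive point $x$ over a set $H$ containing each variable independently with probability $1/(4k)$. With probability at least $1/2$, the resulting point $a$ is good and some target term is satisfied by both $a$ and $x$.*

**Proof:** The set $H$ meets $F(x)$ with probability at most $1/4$.

Say that $T'$ is *far from* $T$ if $|\mathrm{var}(T')\setminus\mathrm{var}(T)|\ge w$. In that case, $x^{H\setminus\mathrm{var}(T)}$ falsifies each literal of $T'$ outside $\mathrm{var}(T)$ independently with probability at least $1/(4k)$. By the Chernoff bound, it falsifies fewer than $8k$ of them with probability at most $e^{-2k}$. Now $k^2e^{-2k}\le1/4$. So with probability at least $1/2$, Lemma 4 applies and

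($*$) whenever $a$ satisfies a target term $T$, it falsifies at least $8k$ literals of each target term far from $T$.

Fix a target term $T$ satisfied by $a$, and hence by $x$. The point $a$ falsifies fewer than $k$ literals of any witness of one of its critical sets. So no such witness is far from $T$, and $|U(a)\setminus\mathrm{var}(T)|\le kw$.

If $j\in\mathrm{var}(T)\setminus S(a)$, then $a^{\{j\}}$ satisfies a target term $T'$. If $a$ falsifies $T'$, then $j$ is the only variable on which it does so. Otherwise $j\in\mathrm{var}(T)\setminus\mathrm{var}(T')$, and $T$ is not far from $T'$ by ($*$). Each $T'$ thus accounts for at most $w$ values of $j$, giving $|\mathrm{var}(T)\setminus S(a)|\le kw$. ■

**THEOREM 2** *For $2\le d\le k$, a randomized algorithm learns $k$-term DNF formulas exactly with $k^d$ terms in expected time $2^{O(k\log^2k/d)}\mathrm{poly}(n,k^d)$.*

**Proof:** By Theorem 1, we may assume that $d\ge11$ and that $k$ exceeds a suitable constant. Put
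$$b=\lfloor(d-7)/4\rfloor,\qquad \lambda=2\lceil\log k\rceil,\qquad t=\lfloor\lambda k/b\rfloor,\qquad \theta=\frac1{12k}.$$

The algorithm maintains three kinds of objects. Initially there are none.

- A *root* is a positive point $a$ together with a set $R_a$ of variables, initially empty. Roots created separately are treated as distinct.
- A *probe* for a root $a$ and a set $B$ is a point $y$, obtained from $a$ by resetting the bits in $B$ uniformly at random. It has a set $W_y$, initially empty, and its *term* is $a|_{S(a)\cup W_y}$. The first time a pair $(a,B)$ is needed, $k^2$ independent probes are drawn for it.
- An *expert* is a pair $(a,B)$ with a weight and a depth. Its *formula* is the disjunction of the terms of all live probes for the pairs $(a,B\cup D)$, where $D\subseteq R_a$ and $|D|<b$. If the root is dead, the formula is empty.

The weights follow Littlestone's (1988) Winnow algorithm. Hypotheses are sampled by weight, as in reweighting algorithms for set cover (Brönnimann & Goodrich, 1995).

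Let $V$ be one plus the total weight, and put $J=k^4(L+1)$. In each round, make $12k(J+1)$ independent draws. A draw returns each expert with probability equal to its weight divided by $V$, and otherwise returns nothing. Ask an equivalence query with the disjunction of the formulas drawn.

*On a negative counterexample $z$,* choose a probe $y$ whose term is in the hypothesis and accepts $z$. Say it is a probe for $(a,B)$. If $y$ is negative, kill the probe. Otherwise compute
$$Z=Z(y,z),\qquad Z'=Z(a,y^Z),\qquad A=(Z\cap Z')\setminus B.$$
If $A$ is empty, kill the probe. If not, add $A$ to $W_y$ and to $R_a$, and kill the root if now $|R_a|>L$.

*On a positive counterexample $x$,* ignore it if the experts whose formulas accept $x$ have total weight at least $\theta V$. Otherwise perform an *update*:

1. Double the weight of each expert that accepts $x$.
2. Give each expert $(a,B)$ that rejects $x$ and has depth less than $t$ a child $(a,B\cup\Delta(a,x))$. The child has $\theta$ times the parent's weight and depth one greater. The parent is kept.
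3. Perform $k$ independent sweeps of $x$ as in Lemma 5. Each gives a new root $a$ and an expert $(a,\emptyset)$ of weight $\theta/k$ and depth zero.

After $k^3$ updates, abandon the run and start afresh.

Say that $(a,B)$ *follows* a target term $T$ if $a$ is good, $a$ satisfies $T$, and $B\cap\mathrm{var}(T)=\emptyset$.

**CLAIM 2** *A probe is chosen for at most $L+1$ negative counterexamples. Good roots never die, and neither do the probes of a pair that follows a target term.*

**Proof:** On $A$, the point $z$ differs from $y$, and $y$ agrees with $a$. Since $z$ satisfies the probe's term, $A$ is disjoint from $S(a)\cup W_y$. So each choice kills the probe or enlarges $W_y\subseteq R_a$. Also $A\subseteq Z'\subseteq U(a)$, so $R_a\subseteq U(a)\setminus S(a)$, and good roots survive.

If $(a,B)$ follows $T$, then $y$ satisfies $T$. Since $a^{Z'}$ is negative, $Z'$ contains a variable $j$ of $T$. The point $y^Z$ differs from $a$ at $j$, while $y_j=a_j$. Hence $j\in Z$, and so $j\in A$. □

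A run creates at most $k^4$ roots and $k^4(k^3+1)^t$ experts. Each expert ever needs at most $(L+1)^{b-1}$ pairs, since $R_a$ only grows and has size at most $L$ while the root lives. The number of pairs and probes is therefore $k^{O(t+b)}=2^{o(k^2)}$.

Call the run *lucky* if both of the following hold:

- Every update creates a good root that shares a satisfied target term with the counterexample.
- Every pair $(a,B)$ that is needed receives a probe generic for $B$.

A fresh probe fails to be generic with probability at most $k(\lambda+1)2^{-\lambda}\le1/2$, whatever happened before. With Lemma 5, this shows that the run is unlucky with probability at most $k^32^{-k}+2^{o(k^2)}2^{-k^2}\le1/2$.

**CLAIM 3** *In a lucky run, suppose that an expert $(a,B)$ follows $T$ and rejects a point $x$ satisfying $T$. Then $r(B\cup\Delta(a,x))\ge r(B)+b$.*

**Proof:** Let $D\subseteq R_a\cap\Delta(a,x)$ with $|D|<b$. The pair $(a,B\cup D)$ follows $T$. It has a generic probe $y$, which is alive by Claim 2. The term of $y$ is in the expert's formula and so rejects $x$.

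Since $S(a)\subseteq\mathrm{var}(T)$, the points $x$ and $a$ must differ at some $i\in W_y\subseteq R_a$. This variable lies outside $B\cup D$ and belongs to a critical set for $y$. By Lemmas 3 and 1(c), adding $i$ to $D$ increases $r(B\cup D)$. Starting from $D=\emptyset$, repeat this $b$ times. □

**CLAIM 4** *A lucky run is not abandoned.*

**Proof:** Suppose that $k^3$ updates occur. Each multiplies $V$ by at most $1+3\theta$, so at the end $V\le e^{k^2/4}\le2^{k^2/2}$.

Associate with each update a target term satisfied by its counterexample and by one of its good roots. Some term $T$ is associated with at least $k^2$ updates. The first of these creates an expert of weight $\theta/k$ that follows $T$. Track this expert through the later updates associated with $T$. If it accepts the counterexample, its weight doubles. If it rejects, move to its new child, which also follows $T$.

By Claim 3, each rejection raises the rank by at least $b$. So there are at most $t$ rejections, and the required child is always created. Weights never decrease, so the final tracked weight is at least
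$$(\theta/k)\,\theta^t\,2^{k^2-1-t}=2^{k^2-O(k\log^2k)}.$$
This exceeds $V$, a contradiction. □

It remains to count rounds and terms. In any round, the set of experts accepting a point $x$ is determined by at most $J$ bits. For each live root $a$, these record whether $x$ satisfies $a|_{S(a)}$ and the values of $x$ on $R_a$. A fixed set of experts of weight at least $\theta V$ is missed by all the draws with probability at most $e^{-(J+1)}$. So the probability that a round's counterexample is ignored is at most $2^Je^{-(J+1)}<1/2$.

By Claim 2, a run has $k^{O(t+b)}$ rounds that are not ignored. Each round takes time $k^{O(t+b)}\mathrm{poly}(n)$, and the expected number of runs is at most two. Since $t\log k=O(k\log^2k/d)$, the time bound follows. Every hypothesis has at most
$$12k(J+1)\cdot k^2(L+1)^{b-1}\le k^9\cdot k^2\cdot k^{4(b-1)}\le k^d$$
terms. ■

## 6. Lower Bounds in the Exact Model

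The fingerprint arguments of Angluin (1990) and Hellerstein et al. (2012) exploit the fact that small DNF formulas cannot separate very sparse points from dense ones. Membership queries defeat these arguments by examining intermediate densities. We use an error-correcting code to make all such queries uninformative.

We need the following result of Gallager (1963). There is a $\delta>0$ such that, for every sufficiently large multiple $N$ of $6$, some $(N/2)\times N$ matrix $\Gamma$ over $GF(2)$ has three ones per column, six per row, and no nonzero null vector of weight below $\delta N$.

**THEOREM 3** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$, all $n\ge k$, and $1\le d\le\sqrt k$. Every randomized algorithm that learns $k$-term DNF formulas exactly with $k^d$ terms needs $2^{ck/d}$ expected queries in the worst case. If the targets are also read-thrice, it needs $2^{ck/(d\log k)}$.*

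**Proof:** Put $p=\lfloor2d\ln k\rfloor+1$. Let $N$ be the largest multiple of $6p$ not exceeding $k/C$, for a large constant $C$, and put $m=N/p$. Then $N=\Theta(k)$ and $p=o(N)$.

There are $p$ blocks. Block $j$ has variables $y_{j,1},\dots,y_{j,m}$ and $u_{j,1},\dots,u_{j,m-1}$. Set $u_{j,0}=0$, $u_{j,m}=1$, and $e(u)_{j,i}=u_{j,i}\oplus u_{j,i-1}$. Let $\Phi$ assert that
$$u_{j,i-1}\le u_{j,i}\ \text{ for all } j,i,\qquad\text{and}\qquad\Gamma\,(y\oplus e(u))=0.$$
The first condition says that $e(u)$ has a single one in each block. Each parity check involves at most $18$ variables. So $\neg\Phi$ has a DNF formula with $O(N)$ terms, in which each variable occurs $O(1)$ times. Define
$$f=\neg\Phi\ \vee\ [\,y=e(u)\,].$$
Call the $m^p$ points satisfying both $\Phi$ and $y=e(u)$ *special*. At a negative point of $f$, the vector $y\oplus e(u)$ is a nonzero null vector, so $y$ has at least $\delta N-p\ge\delta N/2$ ones.

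**CLAIM 5** *Every DNF formula for $f$ has more than $k^d$ terms.*

**Proof:** An implicant that accepts a special point fixes at least $N/2$ of the $y$-variables. Otherwise its free $y$-variables support a nonzero null vector of $\Gamma$, and adding this vector gives an accepted negative point.

Suppose it fixes a fraction $\alpha_j$ of the $y$-variables in block $j$, so that $\sum_j\alpha_j\ge p/2$. The fraction of special points that it accepts is at most
$$\prod_j\max(1-\alpha_j,\,1/m)\le\prod_je^{-\alpha_j}\le e^{-p/2}<k^{-d}.\qquad\square$$

We now construct a random small formula $g$ that is very likely to agree with $f$ at any given point. Let $b=\lfloor(\log k)/8\rfloor$ and $G=\lceil p/b\rceil$. Take $G$ groups of $2b$ colors, and color the $y$-variables independently and uniformly. For each group and each set of $b$ colors in it, form the term saying that all variables with those colors are zero. Let $g$ be the disjunction of these terms and $\neg\Phi$. There are at most $G4^b=o(k)$ new terms, so $g$ is a $k$-term formula if $C$ is large enough.

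At a special point, $y$ has $p$ ones. Some group receives at most $b$ of them, so $b$ of its colors receive none. Hence $f$ implies $g$. Each new term contains each $y$-variable independently with probability $1/(2G)$. Therefore, at every point $x$,
$$\Pr[g(x)\ne f(x)]\le\eta:=G4^b\,e^{-\delta N/(4G)}.$$
Since $G=O(d)$ and $d\le\sqrt k$, we have $\eta=2^{-\Omega(k/d)}$.

Fix the learner's coins and answer its queries according to $f$. For an equivalence query, return the first point where the hypothesis differs from $f$, which exists by Claim 5. Continue for $Q=\lfloor1/(2\eta)\rfloor$ queries, or until the learner stops or breaks its size bound.

With probability at least $1/2$, $g$ agrees with $f$ on all the points queried or returned. The run is then also a run with target $g$, against the teacher who returns that first point whenever it is a legal counterexample. Such a run respects the size bound and cannot stop before a "Yes", so it lasts at least $Q$ queries. Averaging over the coins, some $g$ forces $Q/2$ expected queries. Irrelevant variables bring the number of variables up to $n$.

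For read-thrice targets, take $b=1$. Then $G=p$ and $\eta=2^{-\Omega(k/(d\log k))}$, and each variable occurs at most $\rho=O(1)$ times in $g$. As in Section 6 of Pillaipakkamnatt and Raghavan (1996), replace each variable $v$ by copies $v_1,\dots,v_\rho$, use a different copy for each occurrence, and add the terms $v_1\bar v_2,\dots,v_\rho\bar v_1$.

The new formula is read-thrice and has $O(N)$ terms and variables. It is true when some copies disagree, and equals $g$ otherwise. Extend $f$ in the same way. The bound $\eta$ is unchanged, and Claim 5 persists by identifying the copies, so the same argument applies. ■

**COROLLARY 1** *Let $q$ be any polynomial with $q(k)\ge k^2$. DNF formulas with $k\le\phi(n)$ terms are exactly learnable in polynomial time with $q(k)$ terms if and only if $\phi(n)=O(\log n)$.*

**Proof:** Sufficiency is Theorem 1. If $\phi(n)/\log n$ is unbounded, apply Theorem 3 with $k=\min(\lfloor\phi(n)\rfloor,n)$ and a constant $d$ larger than the degree of $q$. ■

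**COROLLARY 2** *Let $2\le d=d(n)\le\log n/\log\log n$. Exact learning with $k^d$ terms is possible in expected polynomial time for $k=O(d\log n/(\log\log n)^2)$. It requires superpolynomially many queries if $k\le n$ and $k=\omega(d\log n)$.*

**Proof:** In the first case, use Theorem 1 if $k\le\log n$. Otherwise use Theorem 2, noting that $\log k=O(\log\log n)$ and $k^d=n^{O(1)}$. In the second case, $d\le\sqrt k$ for large $n$, and Theorem 3 applies. ■

## 7. PAC Learning with $k^d$ Terms

Theorems 1 and 2 carry over to the extended PAC model. Theorem 3 does not, since a PAC learner with unlimited computation needs only polynomially many examples. We instead use the same form of target, $\neg\Phi$ together with a few hidden terms, in a reduction. The product of blocks follows Alekhnovich et al. (2008), and the "clouds" below are long codes (Bellare, Goldreich & Sudan, 1998).

A *label cover* instance is a bipartite graph without isolated vertices. Each edge carries a nonempty set of permitted pairs of labels from an alphabet $\mathcal A$. For every constant $\gamma>0$, Moshkovitz and Raz (2010) give a polynomial-time reduction from 3SAT instances of size $\nu$ to label cover instances with $N\le\nu^{1+o(1)}$ edges, where $|\mathcal A|$ is bounded in terms of $\gamma$ alone. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\gamma$ fraction.

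The randomized Exponential Time Hypothesis implies that 3SAT has no bounded-error algorithm with running time $2^{\nu^{1-\Omega(1)}}$ (Impagliazzo, Paturi & Zane, 2001).

**THEOREM 4** *Fix an integer $d\ge1$ and $0<\alpha<1$. Under the randomized Exponential Time Hypothesis, $k$-term DNF formulas cannot be learned with $k^d$ terms in the extended PAC model in time $2^{O(k^{1-\alpha})}\mathrm{poly}(n,1/\epsilon)$. Unless RP = NP, they cannot be so learned in time $\mathrm{poly}(k,n,1/\epsilon)$.*

**Proof:** Put $a=4d+3$ and $\gamma=2^{-a}/a^2$, and take a label cover instance as above, with $N$ large.

A *block* has, for each vertex $v$, a *cloud* of variables $y_{v,\xi}$, $\xi\in\{0,1\}^{\mathcal A}$. It also has a selector variable for each edge. The *pattern* on an edge $uv$ is the pair $(I,I')$ of index sets of the true variables in its two clouds. Let $\Lambda(I)$ be the set of labels at which all members of $I$ agree.

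A pattern is *simple* if $|I|=|I'|=1$. It is *inconsistent* if $\Lambda(I)\times\Lambda(I')$ contains no permitted pair. No simple pattern is inconsistent, while the pattern of two full clouds is. Let $K=O(1)$ be the number of patterns on an edge.

Take $p=\lceil(\log N)/2\rceil$ blocks. Let $\Phi$ assert, in each block, that:

- exactly one edge is selected, as enforced by auxiliary variables like the $u$'s of Section 6;
- each true $y_{v,\xi}$ has $v$ on the selected edge;
- the pattern on the selected edge is simple or inconsistent.

Each condition takes $O(N)$ clauses per block. Let $f$ be false exactly when $\Phi$ holds and some block has an inconsistent selected pattern. We can evaluate $f$, and so answer membership queries, in polynomial time.

Let $\mu^+$ choose a uniform edge and a uniform simple pattern independently in each block. Let $\mu^-$ draw from $\mu^+$ and then, in a uniform block, replace the pattern by a uniform inconsistent pattern on the same edge. Examples come from $(\mu^++\mu^-)/2$.

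*Suppose that a labeling $\ell$ satisfies all edges.* For bits $c,c'$, form the term that sets $y_{v,\xi}=0$ for left vertices when $\xi_{\ell(v)}\ne c$, and for right vertices when $\xi_{\ell(v)}\ne c'$. Given $\Phi$, a block satisfies one of these four terms if and only if its selected pattern is simple. Thus $f$ is the disjunction of $\neg\Phi$ and $4^p$ products of such terms. It is a $k$-term formula for a known $k=O(N\log N)\le N^2$, on $O(N\log N)$ variables.

*Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges.* Let $h$ have at most $N^{2d}$ terms. Fix a term $T$ of $h$ and a block, and let $I_v$ be the set of $\xi$ for which $T$ does not contain $\bar y_{v,\xi}$. Call an edge $uv$ *safe* if $(I_u,I_v)$ is not inconsistent.

If $I_v$ has density at least $2^{-a}$, then $|\Lambda(I_v)|\le a$. Choosing labels at random from these lists shows that at most a $\gamma a^2$ fraction of the edges are safe with both sets this dense. On an edge with a sparser set, a random simple pattern satisfies $T$ with probability at most $2^{-a}$. Hence a point from $\mu^+$ satisfies $T$ with safe edges in all blocks with probability at most
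$$(2^{-a}+\gamma a^2)^p=2^{-(4d+2)p}\le N^{-2d-1}.$$
Summed over the terms of $h$, this is at most $1/4$.

Suppose that $h$ accepts at least $3/4$ of $\mu^+$. Then at least half of $\mu^+$ satisfies a term of $h$ for which some selected edge $uv$ is unsafe. Replacing the pattern on that edge by $(I_u,I_v)$ gives a negative point satisfying the same term. The distribution $\mu^-$ makes this replacement with probability at least $1/(pK)$, so $h$ has error at least $1/(4pK)$. If $h$ accepts less than $3/4$ of $\mu^+$, its error is at least $1/8\ge1/(4pK)$.

Run the learner with $\epsilon=1/(16pK)$, rejecting if it exceeds its time or size bound. Estimate the error of its output by sampling, and accept if the estimate is below $1/(8pK)$. This decides 3SAT with bounded error. Under the first time bound it takes time $2^{\nu^{1-\alpha+o(1)}}$. Under the second it puts NP in BPP, which implies RP = NP. ■

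**COROLLARY 3** *Let $d\ge2$ be constant. In the extended PAC model, learning with $k^d$ terms takes polynomial time for $k=O(\log n)$. Under the randomized Exponential Time Hypothesis, this does not extend to $k\le(\log n)^{1+\alpha}$ for any $\alpha>0$.*

**Proof:** Use Theorem 1 for the first statement. For the second, pad the targets of Theorem 4 with irrelevant variables to $n=2^{\lceil k^{1/(1+\alpha)}\rceil}$. ■

## 8. Conclusions

Once a quadratic blow-up is allowed, the limiting number of terms in the exact model is $\Theta(\log n)$, and it stays there for every larger polynomial. Beyond the polynomials, it grows almost in proportion to the exponent of the blow-up.

Three questions remain. We do not know whether $k^{2-\epsilon}$ terms suffice to reach $\log n$ in polynomial time. The exponents in Theorems 2 and 3 differ by a factor of $\log^2k$, which Theorem 1 removes only for constant $d$. Finally, we have not determined the limit in the extended PAC model when $d$ grows.
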